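\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Convergence Analysis of Hessian-Damped Tikhonov Regularized
Dynamics for Convex-Concave Bilinear Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Zhang and
Zhang for a second-order primal-dual system with Hessian-driven damping and
Tikhonov regularization. One identity for the motion and one inequality for the
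driving force give an energy estimate with a free radius. Radius zero yields
the rates for the primal-dual gap in both regularization regimes, the
boundedness of the trajectory and the integral estimates. Taking the radius to
be the norm of the minimum-norm saddle point yields the strong convergence
theorem, without the Tikhonov approximation curve. The argument also repairs a
step of the original proof, in which zeros of the gap were identified with
saddle points.
\end{abstract}

\section{Introduction}
\subsection{Problem Statement}
Inertia accelerates gradient flows, but it also makes their trajectories
oscillate. Alvarez et al.\ \cite{AABR} countered this effect with a damping term
driven by the Hessian. Attouch et al.\ \cite{ACR} combined vanishing viscous
damping with a Tikhonov term, which selects the minimizer of least norm.
Bo\c{t} et al.\ \cite{BCL} used both devices in the system
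\[
\ddot x+\frac{\alpha}{t}\dot x+\gamma\nabla^2f(x)\dot x+\nabla f(x)
+\epsilon(t)x=0.
\]

We are concerned with the saddle point problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\max_{y\in\R^m}\ \Lag(x,y):=f(x)+\langle Kx,y\rangle-g(y).
\end{equation}
Here $K\in\R^{m\times n}$, the functions $f,g$ are convex and $\mathcal C^2$
with $L$-Lipschitz gradients, and the set $\Omega$ of saddle points is nonempty.
He et al.\ \cite{HHF} studied inertial dynamics for \eqref{problem} with general
damping, scaling and extrapolation. Sun et al.\ \cite{SHL} added Hessian-driven
damping and regularization, with coefficients of power type. Zhang and Zhang
\cite{ZZ} then considered general coefficients in the system
\begin{equation}\label{system}
\begin{cases}
\ddot x+\alpha(t)\dot x+\beta(t)\nabla_x\Lag_t(x,y+\theta t\dot y)
+\gamma(t)\frac{\dd}{\dd t}\nabla_x\Lag_t(x,y+\theta t\dot y)=0,\\[2pt]
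\ddot y+\alpha(t)\dot y-\beta(t)\nabla_y\Lag_t(x+\theta t\dot x,y)
-\gamma(t)\frac{\dd}{\dd t}\nabla_y\Lag_t(x+\theta t\dot x,y)=0,
\end{cases}
\end{equation}
where $\Lag_t(x,y):=\Lag(x,y)+\frac{\epsilon(t)}2(\|x\|^2-\|y\|^2)$. (The first
$\nabla_y$ is misprinted as $\nabla_x$ in \cite[(4)]{ZZ}.) Throughout,
$\theta,t_0>0$, the functions
$\alpha,\beta,\gamma,\epsilon:[t_0,+\infty)\to(0,+\infty)$ are $\mathcal C^1$,
and $\epsilon$ is nonincreasing.

The main result of \cite{ZZ} has three parts, stated there as Theorems 3.1, 3.2
and 4.1. The primal-dual gap is $\mathcal O(1/(t^2\beta))$ when $\beta\epsilon$
decays fast. It is $o(1/\beta)$ under a weaker decay condition. If moreover
$t^2\beta\epsilon\to+\infty$, the trajectory approaches the minimum-norm saddle
point.

\subsection{Main Contributions}
We prove all three theorems, with all their conclusions and under the same
numbers. The proof is simpler in the following ways.
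\begin{itemize}
\item[(i)] The driving force is not expanded when the energy is differentiated.
That calculation is an identity valid for an arbitrary force, and the data
$f,g,K$ enter afterwards through a single scalar product. The coupling terms
that are carried through the proofs of \cite[Lemmas 3.1 and 3.2]{ZZ} never
appear.
\item[(ii)] One estimate with a free radius $R$, Lemma \ref{energy}, replaces
the three separate Lyapunov analyses of \cite{ZZ}.
\item[(iii)] Strong convergence follows by comparing $\|(x(t),y(t))\|$ with the
least norm on $\Omega$. The Tikhonov curve and the auxiliary lemmas quoted in
\cite{ZZ} are not needed. We also prove that cluster points are saddle points,
a step for which the argument in \cite{ZZ} is not valid (Remark \ref{zeros}).
\end{itemize}

Several ingredients come from earlier work. For the two extreme values of $R$,
our energy coincides with those of \cite{ZZ} up to a factor $t^2$. The splitting
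into a gradient and a skew-symmetric part is used by Chen and Wei \cite{CW} and
by He and Fang \cite{HF}, whose notation we adopt. Wang and Peypouquet \cite{WP}
use the same cancellation for a different Hessian-damped system. Treating the
linear dynamics and the force separately is the usual viewpoint of control
theory; see \cite{LRP}. Lemma \ref{residual} starts from a differential equation
used in \cite[Lemma 3.2]{HF} for $\gamma=\epsilon=0$. It is solved explicitly
there, using bounds on the trajectory and the velocity, whereas here one
differential inequality suffices. The comparison with a ball appears in
\cite{ACR,BCL}. For unconstrained minimization, Li et al.\ \cite{LHX} already
avoid the Tikhonov curve.

\subsection{Paper Organization}
Section \ref{sec2} gives the inequality for the force and the conditions on the
parameters. Section \ref{sec3} proves the rates, Section \ref{sec4} proves
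strong convergence, and Section \ref{sec5} concludes. The appendices treat
well-posedness and a wider class of coefficients. Neither is used in the proofs
of the three theorems.

\section{Preliminaries}\label{sec2}
\subsection{The Lagrangian Function and the Driving Force}
For $z=(x,y)$ put
\[
h(z):=f(x)+g(y),\qquad Sz:=(K^*y,-Kx),\qquad F(z):=\nabla h(z)+Sz.
\]
Then $\langle Sz,z\rangle=0$ for all $z$, and $\Omega=F^{-1}(0)$. Fix
$z^*=(x^*,y^*)\in\Omega$. The primal-dual gap
\[
\Psi(z):=\Lag(x,y^*)-\Lag(x^*,y)=h(z)-h(z^*)+\langle Sz^*,z\rangle
\]
is convex and nonnegative, and $\Psi(z^*)=0$. Moreover,
$\nabla\Psi(z)=\nabla h(z)+Sz^*=\nabla h(z)-\nabla h(z^*)$. From
$0\le\Psi(z-\frac1L\nabla\Psi(z))\le\Psi(z)-\frac1{2L}\|\nabla\Psi(z)\|^2$ we get
\begin{equation}\label{smooth}
\|\nabla f(x)-\nabla f(x^*)\|^2+\|\nabla g(y)-\nabla g(y^*)\|^2
=\|\nabla\Psi(z)\|^2\le2L\Psi(z).
\end{equation}

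From now on $z(t)=(x(t),y(t))$ is a global solution of \eqref{system}, and we
often omit the argument $t$. Set $u:=z-z^*$ and $w:=u+\theta t\dot z$. The
driving force is
\begin{equation}\label{force}
G:=\bigl(\nabla_x\Lag_t(x,y+\theta t\dot y),\,
-\nabla_y\Lag_t(x+\theta t\dot x,y)\bigr)=\nabla\Psi(z)+\epsilon z+Sw,
\end{equation}
and \eqref{system} reads
\begin{equation}\label{ode}
\ddot z+\alpha\dot z+\beta G+\gamma\dot G=0.
\end{equation}
For a radius $R\in[0,\|z^*\|]$ define
\[
\phi_R(t):=\Psi(z(t))+\frac{\epsilon(t)}2\bigl(\|z(t)\|^2-R^2\bigr),
\qquad \delta_R:=\|z^*\|^2-R^2.
\]

\begin{proposition}\label{prop}
At every time at which $\|z\|\ge R$, we have $\phi_R\ge0$ and
\begin{equation}\label{key}
\langle G,w\rangle\ge\phi_R+\theta t\dot\phi_R
+\frac\epsilon2\bigl(\|u\|^2-\delta_R\bigr).
\end{equation}
\end{proposition}
\begin{proof}
The first claim follows from $\Psi\ge0$. Since $\langle Sw,w\rangle=0$, we have
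$\langle G,w\rangle=\langle\nabla\Psi(z)+\epsilon z,\,u+\theta t\dot z\rangle$.
By convexity,
\[
\langle\nabla\Psi(z)+\epsilon z,u\rangle
\ge\Psi(z)+\frac\epsilon2\bigl(\|z\|^2+\|u\|^2-\|z^*\|^2\bigr)
=\phi_R+\frac\epsilon2\bigl(\|u\|^2-\delta_R\bigr).
\]
Finally, $\langle\nabla\Psi(z)+\epsilon z,\dot z\rangle
=\dot\phi_R-\frac{\dot\epsilon}2(\|z\|^2-R^2)\ge\dot\phi_R$.
\end{proof}

\subsection{Conditions on the Parameters}
In Sections \ref{sec3} and \ref{sec4} we assume conditions (12), (10), (13),
(24) and (25) of \cite{ZZ}. With a constant $\eta$, they are
\begin{equation}\label{C}\tag{C}
\begin{gathered}
0\le\gamma+t\dot\gamma<t\beta,\qquad
\eta=\frac{t\beta}{\theta(t\beta-\gamma-t\dot\gamma)},\qquad
\alpha=\frac\eta t+\frac{\dot\gamma}\gamma+\frac2t,\\
\frac{\dot\beta}\beta\le\frac{1-2\theta}{\theta t},\qquad
\alpha+t\dot\alpha\le(t\beta-\gamma-t\dot\gamma)\epsilon.
\end{gathered}
\end{equation}
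We do not need the Lipschitz continuity of the Hessians or the spectral
condition imposed in \cite{ZZ}. Put
\[
k:=\frac{\gamma+t\dot\gamma}{\gamma},\qquad b:=t\beta-\gamma-t\dot\gamma,\qquad
\sigma:=\frac{t\beta}\theta-\frac{\dd}{\dd t}(t^2\beta)
=\frac t\theta\bigl((1-2\theta)\beta-\theta t\dot\beta\bigr).
\]
Then \eqref{C} says that $k\ge0$, $b>0$, $\sigma\ge0$ and
\begin{equation}\label{rel}
b+k\gamma=t\beta=\theta\eta b,\qquad t\alpha=\eta+k+1,\qquad\dot k\le b\epsilon.
\end{equation}
Here $k$ is $\mathcal C^1$ because $\alpha$ is.

\begin{remark}
That $\eta$ is constant is part of the setting of \cite{ZZ}. Relation (10) is
introduced there as an assumption, $\eta$ is differentiated as a constant, and
it is constant in both families of examples. Indeed, \cite[Lemma 3.1]{ZZ} is
false for every nonconstant $\eta$ (Remark \ref{necessary}). Appendix \ref{appB}
shows that the theorems nevertheless extend to functions $\eta(t)$ of finite
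total variation.
\end{remark}

\section{Asymptotic Analysis}\label{sec3}
Let $p:=\eta u+t(\dot z+\gamma G)$. Define the energy and the dissipation by
\[
\E_R:=t^2\beta\phi_R+\frac12\|p\|^2+\frac{\eta k}2\|u\|^2,\qquad
\D_R:=\sigma\phi_R+tk\|\dot z\|^2+t\gamma b\|G\|^2.
\]
All six terms are nonnegative when $\|z\|\ge R$.

\begin{lemma}\label{energy}
If $\|z(t)\|\ge R$ for all $t\ge T$, then
\begin{equation}\label{main}
\E_R(t)+\int_T^t\D_R(\tau)\,\dd\tau\le\E_R(T)
+\frac{\delta_R}{2\theta}\int_T^t\tau\beta(\tau)\epsilon(\tau)\,\dd\tau,
\qquad t\ge T.
\end{equation}
In particular, \eqref{main} always holds with $R=0$ and $T=t_0$.
\end{lemma}
\begin{proof}
By \eqref{ode} and \eqref{rel},
$\dot p=(\eta+1-t\alpha)\dot z+(k\gamma-t\beta)G=-k\dot z-bG$. Using
$b+k\gamma=\theta\eta b$, we obtain
\begin{align*}
\frac{\dd}{\dd t}\Bigl(\frac12\|p\|^2+\frac{\eta k}2\|u\|^2\Bigr)
&=-\langle\eta u+t\dot z+t\gamma G,\,k\dot z+bG\rangle
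+\eta k\langle u,\dot z\rangle+\frac{\eta\dot k}2\|u\|^2\\
&=-\eta b\langle G,w\rangle-tk\|\dot z\|^2-t\gamma b\|G\|^2
+\frac{\eta\dot k}2\|u\|^2.
\end{align*}
Multiplying \eqref{key} by $\eta b=t\beta/\theta$ gives
\[
\frac{\dd}{\dd t}(t^2\beta\phi_R)\le\eta b\langle G,w\rangle-\sigma\phi_R
-\frac{\eta b\epsilon}2\|u\|^2+\frac{\delta_R}{2\theta}t\beta\epsilon.
\]
Since $\dot k\le b\epsilon$, the sum of these two relations yields
$\dot\E_R+\D_R\le\frac{\delta_R}{2\theta}t\beta\epsilon$. Integrate over $[T,t]$.
\end{proof}

\subsection{Case $\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)\,\dd t<+\infty$}
\begin{theorem}\label{fast}
Assume \eqref{C} and $\int_{t_0}^{+\infty}t\beta\epsilon\,\dd t<+\infty$. For
every $(x^*,y^*)\in\Omega$ the following statements hold.
\begin{itemize}
\item[\rm(i)] \textbf{Boundedness.} The trajectory is bounded if, for some
constant $D>0$,
\begin{equation}\label{lower}
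\frac{t\beta(\gamma+t\dot\gamma)}{\gamma(t\beta-\gamma-t\dot\gamma)}\ge D
\qquad\text{for all }t\ge t_0.
\end{equation}
\item[\rm(ii)] \textbf{Pointwise estimates.} We have
\begin{gather*}
\Lag(x(t),y^*)-\Lag(x^*,y(t))=\mathcal O\Bigl(\frac1{t^2\beta(t)}\Bigr),\\
\|\nabla f(x(t))-\nabla f(x^*)\|+\|\nabla g(y(t))-\nabla g(y^*)\|
=\mathcal O\Bigl(\frac1{t\sqrt{\beta(t)}}\Bigr).
\end{gather*}
Under \eqref{lower}, we also have
\[
\|\dot x+\gamma\nabla_x\Lag_t(x,y+\theta t\dot y)\|
+\|\dot y-\gamma\nabla_y\Lag_t(x+\theta t\dot x,y)\|=\mathcal O(1/t).
\]
\item[\rm(iii)] \textbf{Integral estimates.} The following nonnegative functions
are integrable on $[t_0,+\infty)$:
\begin{gather*}
t\gamma(t\beta-\gamma-t\dot\gamma)\|G\|^2,\qquad
\frac{t(\gamma+t\dot\gamma)}\gamma\bigl(\|\dot x\|^2+\|\dot y\|^2\bigr),\\
t\bigl((1-2\theta)\beta-\theta t\dot\beta\bigr)
\bigl(\Lag(x,y^*)-\Lag(x^*,y)\bigr),\\
t\bigl((1-2\theta)\beta-\theta t\dot\beta\bigr)
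\bigl(\|\nabla f(x)-\nabla f(x^*)\|^2+\|\nabla g(y)-\nabla g(y^*)\|^2\bigr).
\end{gather*}
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{energy}, $\E_0$ is bounded and $\D_0$ is integrable. Since
$\Psi(z)\le\phi_0$, this and \eqref{smooth} give (iii) and the first two
estimates in (ii). Condition \eqref{lower} means $\theta\eta k\ge D$, so under
it the bound on $\E_0$ bounds both $u$ and $p$. This proves (i), and shows that
$t(\dot z+\gamma G)=p-\eta u$ is bounded, which is the last estimate in (ii).
\end{proof}

\subsection{Case $\int_{t_0}^{+\infty}\frac{\beta(t)\epsilon(t)}t\,\dd t<+\infty$}
\begin{theorem}\label{slow}
Assume \eqref{C} and $\int_{t_0}^{+\infty}\beta\epsilon/t\,\dd t<+\infty$. For
every $(x^*,y^*)\in\Omega$,
\begin{gather*}
\Lag(x(t),y^*)-\Lag(x^*,y(t))=o\bigl(1/\beta(t)\bigr),\\
\|\nabla f(x(t))-\nabla f(x^*)\|+\|\nabla g(y(t))-\nabla g(y^*)\|
=o\bigl(1/\sqrt{\beta(t)}\bigr).
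\end{gather*}
In particular, the gap tends to zero if $\liminf_{t\to+\infty}\beta(t)>0$.
\end{theorem}
\begin{proof}
By dominated convergence,
\[
\frac1{t^2}\int_{t_0}^t\tau\beta\epsilon\,\dd\tau
=\int_{t_0}^t\Bigl(\frac\tau t\Bigr)^2\frac{\beta\epsilon}\tau\,\dd\tau\to0.
\]
Hence Lemma \ref{energy} gives
\begin{equation}\label{small}
\E_0(t)+\int_{t_0}^t\D_0(\tau)\,\dd\tau=o(t^2).
\end{equation}
Thus $0\le\beta\Psi(z)\le\beta\phi_0\to0$, and \eqref{smooth} gives the gradient
estimates.
\end{proof}

\subsection{Particular Cases}
Both families in \cite[Section 3.3]{ZZ} have $\beta=t^\nu$ and
$\gamma=\gamma_0/t+\gamma_1t^{\nu+1}$, where $\nu\ge0$, $\gamma_0\ge0$ and
$0<\gamma_1<1/(\nu+2)$. For these, $\theta\eta=1/(1-(\nu+2)\gamma_1)$ is
constant. For instance, if $\gamma_0=0$, then \eqref{C} holds with
$\alpha=(\eta+\nu+3)/t$ whenever $\theta\le1/(\nu+2)$. With
$\epsilon=t^{-\nu-s}$, the gap is then $\mathcal O(t^{-\nu-2})$ for $s>2$ and
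$o(t^{-\nu})$ for $s>0$.

\section{Strong Convergence of the Trajectory}\label{sec4}
The set $\Omega$ is nonempty, closed and convex, so it has a unique element
$\hat z=\operatorname{Proj}_\Omega0$ of least norm. In this section we take
$z^*=\hat z$ and write $\rho:=\|\hat z\|$.

\subsection{Cluster Points}
\begin{remark}\label{zeros}
The argument in \cite[Section 4]{ZZ} relies on the assertion that
$\operatorname{argmin}\Psi=\Omega$. This can fail: for $\Lag(x,y)=xy-y$ on
$\R\times\R$ we have $\Omega=\{(1,0)\}$, whereas $\Psi\equiv0$. The term $Su$ in
$F(z)=\nabla\Psi(z)+Su$ must therefore be controlled as well. The Hessian-driven
damping provides this control.
\end{remark}

\begin{lemma}\label{residual}
Under the assumptions of Theorem \ref{slow}, if
$\liminf_{t\to+\infty}\beta(t)>0$, then $F(z(t))\to0$.
\end{lemma}
\begin{proof}
We have $\inf\beta>0$. By \eqref{C}, $\beta(t)=\mathcal O(t^{1/\theta-2})$, so
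$2\theta\le1$. By \eqref{small}, $\phi_0\to0$. Hence $\nabla\Psi(z)\to0$ by
\eqref{smooth}, and $\|\epsilon z\|^2\le2\epsilon(t_0)\phi_0\to0$.

Since $t\gamma$ is nondecreasing and $b=t\beta/(\theta\eta)$, we have
$t\gamma b\ge ct$ for some $c>0$. Thus \eqref{small} also gives
$\int_{t_0}^t\tau\|G\|^2\,\dd\tau=o(t^2)$. By \eqref{force}, it follows that
$\int_{t_0}^t\tau\|Sw\|^2\,\dd\tau=o(t^2)$.

The function $q:=Su$ satisfies $q+\theta t\dot q=Sw$. As $2\theta\le1$,
\[
\theta\frac{\dd}{\dd t}\bigl(t^2\|q\|^2\bigr)
\le t\bigl(\|q\|^2+2\langle q,\theta t\dot q\rangle\bigr)\le t\|Sw\|^2.
\]
Integrating and dividing by $t^2$, we get $q\to0$. Hence
$F(z)=\nabla\Psi(z)+q\to0$.
\end{proof}

\subsection{Strong Convergence}
\begin{theorem}\label{strong}
Assume \eqref{C} and
\[
\int_{t_0}^{+\infty}\frac{\beta(t)\epsilon(t)}t\,\dd t<+\infty,\qquad
\liminf_{t\to+\infty}\beta(t)>0,\qquad
\lim_{t\to+\infty}t^2\beta(t)\epsilon(t)=+\infty.
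\]
Then $\liminf_{t\to+\infty}\|z(t)-\hat z\|=0$. If the trajectory eventually
remains in the open ball $B(0,\rho)$, or eventually remains in its complement,
then $z(t)\to\hat z$.
\end{theorem}
\begin{proof}
By Lemma \ref{residual}, every cluster point of the trajectory lies in $\Omega$.
The only point of $\Omega$ of norm at most $\rho$ is $\hat z$. By compactness,
\begin{equation}\label{select}
t_j\to+\infty\ \text{ and }\ \limsup_j\|z(t_j)\|\le\rho
\quad\Longrightarrow\quad z(t_j)\to\hat z.
\end{equation}
Suppose that $\|z(t)\|\ge\rho$ on some interval $[T,+\infty)$. Since
$\delta_\rho=0$, Lemma \ref{energy} with $R=\rho$ gives
\[
\|z(t)\|^2-\rho^2\le\frac{2\E_\rho(T)}{t^2\beta(t)\epsilon(t)}\to0,
\]
and $z(t)\to\hat z$ by \eqref{select}. Otherwise, $\|z(t_j)\|<\rho$ along some
sequence $t_j\to+\infty$, and \eqref{select} gives the lower limit. If the
trajectory eventually remains in the ball, then \eqref{select} applies to every
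sequence $t_j\to+\infty$.
\end{proof}

This completes the proof of the three theorems of \cite{ZZ}. Intermediate radii
give a further consequence. Its proof uses an asymptotic lower bound on the
norm, as in \cite[Theorem 3.3]{LHX}. For a related result on another saddle
point system, see \cite{LX}.

\begin{corollary}\label{noball}
In Theorem \ref{strong}, suppose also that
$\int_{t_0}^t\tau\beta\epsilon\,\dd\tau\le Mt^2\beta(t)\epsilon(t)$ for some $M$
and all $t\ge t_0$. This holds, for example, if $\beta\epsilon=ct^{-s}$ with
$0<s<2$. Then $z(t)\to\hat z$ for every trajectory.
\end{corollary}
\begin{proof}
Let $R=\lambda\rho$ with $0<\lambda<1$. By \eqref{select}, $\|z(t)\|\ge R$ for
all large $t$. Lemma \ref{energy} then gives
$\limsup_{t\to+\infty}\|z(t)\|^2\le R^2+M(\rho^2-R^2)/\theta$. Let
$\lambda\to1$ and apply \eqref{select}.
\end{proof}

\section{Conclusion}\label{sec5}
The convergence theory of \eqref{system} rests on the single estimate
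\eqref{main}. With $R=0$ it gives the rates and the integral estimates, and it
shows that cluster points are saddle points. With $R=\|\hat z\|$ it selects the
saddle point of least norm.

\appendix
\section{Existence and Uniqueness of Trajectories}
We have $G=F(z)+\epsilon z+\theta tS\dot z$. In terms of $v:=\dot z+\gamma G$,
equation \eqref{ode} becomes
\[
(I+\theta t\gamma S)\dot z=v-\gamma\bigl(F(z)+\epsilon z\bigr),\qquad
\dot v=-\alpha\dot z+\frac{\dot\gamma-\beta}{\gamma}(v-\dot z).
\]
The matrix $I+\theta t\gamma S$ is invertible because $S$ is skew-symmetric.
Hence $(\dot z,\dot v)$ is a continuous function of $(t,z,v)$ that is globally
Lipschitz in $(z,v)$, uniformly on bounded time intervals. The Cauchy--Lipschitz
theorem gives a unique global solution for any initial position and velocity.
The first equation shows that $z$ is $\mathcal C^2$.

\section{An Extension to Nonconstant $\eta$}\label{appB}
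Now let the second relation in \eqref{C} define a function $\eta(t)$, and put
$r:=1/\theta$. Then $\eta\ge r$. The equation
$k+rt\beta/(t\beta-k\gamma)=t\alpha-1$ has a left side with positive derivative
in $k$, so $k$ and $\eta$ are $\mathcal C^1$ by the implicit function theorem.

Proposition \ref{prop} is unchanged. In the proof of Lemma \ref{energy}, we now
have $\dot p=\dot\eta u-k\dot z-bG$ and $\dot k\le b\epsilon-\dot\eta$. The same
calculation gives, whenever $\|z\|\ge R$,
\begin{equation}\label{defect}
\dot\E_R+\D_R\le\frac r2\delta_Rt\beta\epsilon
+\dot\eta\Bigl(\langle p,u\rangle+\frac{k-\eta}2\|u\|^2\Bigr).
\end{equation}

\begin{remark}\label{necessary}
For $f=g=0$, $K=0$ and $z^*=0$, the last term of \eqref{defect} is exactly the
left side minus the right side of inequality (14) in \cite[Lemma 3.1]{ZZ}. The
values of $u$ and $p$ at a given time can be prescribed freely. That inequality
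therefore fails for some trajectory at any time at which $\dot\eta\ne0$.
\end{remark}

\begin{lemma}\label{bv}
Suppose that $\int_{t_0}^{+\infty}|\dot\eta|\,\dd t<+\infty$ and that
$\|z(t)\|\ge R$ for $t\ge T$. Then
\[
\E_R(t)+\|u(t)\|^2+\int_T^t\D_R\,\dd\tau
\le C'+C\delta_R\int_T^t\tau\beta\epsilon\,\dd\tau,\qquad t\ge T,
\]
where $C'$ is independent of $t$, and $C$ depends only on $\theta$ and the
function $\eta$.
\end{lemma}
\begin{proof}
The function $\eta$ is bounded. Define
\[
U:=3\E_R+3\int_T^t\D_R\,\dd\tau+r\delta_Rt\gamma\epsilon,\qquad
V:=t\gamma\phi_R+\frac{\eta+r}2\|u\|^2,\qquad W:=\max\{U,rV\}.
\]
Then $\E_R+\int_T^t\D_R\,\dd\tau\le W/3$ and $\|u\|^2\le\theta^2W$. Since
$0\le\frac{\dd}{\dd t}(t\gamma)\le t\beta$ and $\dot\epsilon\le0$, inequality
\eqref{defect} gives
\begin{equation}\label{U}
\dot U\le\tfrac52r\delta_Rt\beta\epsilon+C_1|\dot\eta|W,
\end{equation}
with a constant $C_1\ge\theta$ depending only on $\theta$ and $\sup\eta$.

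Next, insert \eqref{key} into the identity
\[
\langle p,ru+t\dot z\rangle=r\eta\|u\|^2+(\eta+r)t\langle u,\dot z\rangle
+t^2\|\dot z\|^2+rt\gamma\langle G,w\rangle.
\]
This yields
\[
t\dot V\le t^2\beta\phi_R+\langle p,ru+t\dot z\rangle-t^2\|\dot z\|^2
-r\eta\|u\|^2-rt\gamma\phi_R+\frac r2\delta_Rt\gamma\epsilon
+\frac t2\dot\eta\|u\|^2.
\]
We have $\langle p,ru+t\dot z\rangle\le\frac34\|p\|^2+\frac{r^2}2\|u\|^2
+t^2\|\dot z\|^2$ and $\eta-\frac r2\ge\frac{\eta+r}4$. Therefore
\[
2t\dot V\le U-rV+t|\dot\eta|\|u\|^2.
\]

The function $W$ is locally Lipschitz. At almost every time, either
$\dot W=\dot U$, or $rV>U$ and
$\dot W=r\dot V\le\frac r2|\dot\eta|\|u\|^2\le C_1|\dot\eta|W$. In both cases
$\dot W$ is at most the right side of \eqref{U}. Gronwall's inequality completes
the proof.
\end{proof}

With Lemma \ref{bv} in place of Lemma \ref{energy}, the proofs of Theorems
\ref{fast}, \ref{slow} and \ref{strong}, Lemma \ref{residual} and Corollary
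\ref{noball} apply to every $\eta$ of finite total variation, with only the
constants changed. Since Lemma \ref{bv} bounds $\|u\|$ directly, it also shows
that \eqref{lower} can be dropped from Theorem \ref{fast}. We make no claim for
$\eta$ of infinite total variation, which the argument of \cite{ZZ} does not
cover either.

\end{document}
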